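\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof}

\vspace{5pt}

{\Large \bf for Konnov's Adaptive Step-size Rule}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We give a short proof of Konnov's convergence theorem for an adaptive
step-size rule without line-search in non-smooth non-convex optimization.
The method and the assumptions are unchanged. The proof rests on one
statement: the upper limit of the goal function values is attained at a
stationary limit point. It contains the first assertion of the theorem and
implies the second at once. Restarts need no separate analysis, and neither a
mean value theorem nor continuity properties of set-valued mappings are used.
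\end{abstract}

\section{Introduction} \label{sc:1}

A descent method usually finds its step-size by trying several values at each
iteration. When the goal function is expensive, it is attractive to make only
one trial and to let its outcome determine the step-size of the next iteration.
The function values may then increase, so the convergence theory of monotone
methods no longer applies.

Konnov proposed such rules for the conditional gradient method
\cite{Kon18a,Kon18b} and then for a general class of methods with a locally
Lipschitz goal function and a possibly unbounded feasible set \cite{Kon18c}.
The general method restarts from its best point whenever a trial point leaves a
fixed level set. By \cite[Theorem 1]{Kon18c}, some limit point of the iterates
is stationary, and the function values tend to the optimal one if all
stationary points are optimal.

The proof in \cite{Kon18c} is the only one known to us. It has three cases,
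according to whether the restarts and the failures of the descent test occur
infinitely often. Two of them apply Lebourg's mean value theorem and pass to
the limit in a sequence of generalized gradients. All three are then revisited
for the second assertion, the last with a further extraction of subsequences.
The proof in \cite{Kon18b} follows the same plan for smooth problems without
restarts. Thang and Hai \cite{TH22} analyze a related rule by showing that its
test fails only finitely often. This uses a Lipschitz continuous gradient, and
the corresponding claim is false in the present setting.

In this paper, we do not examine an arbitrary limit point, but select one at
which the goal function is \emph{largest}, and show that it can be taken
stationary. This makes the second pass through the cases unnecessary. For this
purpose only upper bounds on the function values matter. A restart replaces the
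trial point by a better one, so it preserves such bounds and ceases to be a
separate case. Finally, a failed test is already a bound on a difference
quotient, which we insert directly into the definition of the Clarke derivative.

Some ingredients are borrowed. The easy argument for finitely many failures,
and the comparison of a function value with the value just after the preceding
failure, come from \cite{Kon18b,Kon18c}. Estimating the Clarke derivative along
unsuccessful iterations is a standard device in direct search, due to Audet and
Dennis \cite{AD03,AD06}; see also \cite{VC12}. Following the largest function
values is familiar from non-monotone line-search \cite{GLL86}.

Section \ref{sc:2} fixes the notation and assumptions. Section \ref{sc:3}
contains the method and the complete proof. In Section \ref{sc:4} we note that
the same proof serves for the conditional gradient method.

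\section{Basic Preliminaries} \label{sc:2}

We wish to minimize a function $f:\mathbb{R}^{n}\to\mathbb{R}$ over a set
$D\subseteq\mathbb{R}^{n}$. Write $f^{*}=\inf_{x\in D}f(x)$, and let $D^{*}$ be
the set of minimizers. The assumptions are those of \cite{Kon18c}.

\medskip
{\bf (A1)} {\em $D$ is a nonempty closed convex set, and each point of $D$ has
a neighborhood in $\mathbb{R}^{n}$ on which $f$ is Lipschitz continuous.}

{\bf (A2)} {\em For some $\gamma>f^{*}$, the level set
$D_{\gamma}=\{x\in D : f(x)\le\gamma\}$ is bounded.}
\medskip

Under these assumptions $D_{\gamma}$ is compact. The Clarke derivative and the
generalized gradient set of $f$ at $x\in D$ are defined by
\begin{gather}
f^{\uparrow}(x;p)=\limsup_{v\to x,\ \lambda\searrow 0}
  \frac{f(v+\lambda p)-f(v)}{\lambda}, \label{eq:clarke}\\
\partial^{\uparrow}f(x)=\{g\in\mathbb{R}^{n} :
  \langle g,p\rangle\le f^{\uparrow}(x;p)\ \ \forall p\in\mathbb{R}^{n}\}. \notag
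\end{gather}
A point $x\in D$ is {\em stationary} if some $g\in\partial^{\uparrow}f(x)$
satisfies $\langle g,v-x\rangle\ge 0$ for all $v\in D$. The stationary points
form the set $D^{0}$.

We quote only one result, the Hahn--Banach theorem for the sublinear function
$f^{\uparrow}(x;\cdot)$.

\begin{proposition} \label{pro:1}
{\rm \cite[Proposition 2.1.2]{Cla83}} If $f$ is Lipschitz continuous near $x$,
then $f^{\uparrow}(x;p)=\max\{\langle g,p\rangle : g\in\partial^{\uparrow}f(x)\}$
for every $p\in\mathbb{R}^{n}$.
\end{proposition}

\section{The Basic Method and Its Convergence} \label{sc:3}

The last assumption of \cite{Kon18c} concerns the search directions.

\medskip
{\bf (A3)} {\em A mapping $y:D\to D$ and a number $\tau>0$ are given such that,
with $d(x)=y(x)-x$,

(i) $y$ is continuous;

(ii) $d(x)=0$ if and only if $x\in D^{0}$;

(iii) $\langle g,d(x)\rangle\le-\tau\|d(x)\|^{2}$ whenever $x\in D$ and
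$g\in\partial^{\uparrow}f(x)$.}
\medskip

Proposition \ref{pro:1} serves only to rewrite (iii) as
\begin{equation} \label{eq:descent}
f^{\uparrow}(x;d(x))\le-\tau\|d(x)\|^{2}\qquad\forall x\in D.
\end{equation}
Konnov's method reads as follows.

\medskip
\noindent {\bf Method (SBM).}

{\em Step 0:} Fix $x^{0}\in D_{\gamma}$, $\beta\in(0,1)$, numbers
$\tau_{l}\in(0,1)$ with $\tau_{l}\to0$, and $\lambda_{0}\in(0,\tau_{0}]$.
Put $u^{0}=x^{0}$ and $k=l=0$.

{\em Step 1:} Compute $d^{k}=d(x^{k})$ and stop if $d^{k}=0$. Otherwise form
the trial point $z^{k+1}=x^{k}+\lambda_{k}d^{k}$.

{\em Step 2 (success):} If
\begin{equation} \label{eq:test}
f(z^{k+1})\le f(x^{k})-\beta\lambda_{k}\|d^{k}\|^{2},
\end{equation}
put $x^{k+1}=z^{k+1}$, pick $\lambda_{k+1}\in[\lambda_{k},\tau_{l}]$, and skip
Step 3.

{\em Step 3 (failure):} Pick
$\lambda_{k+1}\in(0,\min\{\lambda_{k},\tau_{l+1}\}]$ and increase $l$ by one.
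Put $x^{k+1}=z^{k+1}$ if $f(z^{k+1})\le\gamma$, and $x^{k+1}=u^{k}$ otherwise
({\em restart}).

{\em Step 4:} Put $u^{k+1}=x^{k+1}$ if $f(x^{k+1})<f(u^{k})$, and
$u^{k+1}=u^{k}$ otherwise. Increase $k$ by one and return to Step 1.
\medskip

The method can stop only at a stationary point, so we assume, as in
\cite{Kon18c}, that the sequence $\{x^{k}\}$ is infinite. Let $F$ be the set of
indices $k$ at which (\ref{eq:test}) fails, and let $l(k)$ be the number of
failures before iteration $k$. Since $D$ is convex and $\tau_{l}<1$, induction
on $k$ gives
\begin{equation} \label{eq:basic}
x^{k},u^{k}\in D_{\gamma},\qquad 0<\lambda_{k}\le\tau_{l(k)},\qquad
f(x^{k+1})\le f(z^{k+1}).
\end{equation}
The last relation is an equality except at a restart, where
$f(x^{k+1})=f(u^{k})\le\gamma<f(z^{k+1})$. The proof needs nothing else about
restarts.

The next statement is \cite[Theorem 1]{Kon18c}, with the value of $f(\bar x)$
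added in (i).

\begin{theorem} \label{thm:1}
Suppose that {\bf (A1)}--{\bf (A3)} hold and $\beta<\tau$. Then:

(i) The sequence $\{x^{k}\}$ has a limit point $\bar x\in D^{0}$ such that
$f(\bar x)=\limsup\limits_{k\to\infty}f(x^{k})$.

(ii) If $D^{*}=D^{0}$, then $f(x^{k})\to f^{*}$ and every limit point of
$\{x^{k}\}$ lies in $D^{*}$.
\end{theorem}

\noindent{\bf Proof.} (i) Put $\mu=\limsup_{k\to\infty}f(x^{k})$. The iterates
lie in the compact set $D_{\gamma}$, so they have limit points and $\mu$ is
finite.

{\em Case 1: $F$ is finite.} From some index $N$ on, all iterations are
successes. Hence $\lambda_{k}\ge\lambda_{N}$ and
$$
\beta\lambda_{N}\|d^{k}\|^{2}\le f(x^{k})-f(x^{k+1})\qquad\forall k\ge N.
$$
Thus $f(x^{k})$ decreases to $\mu$ and $d^{k}\to0$. By continuity, any limit
point $\bar x$ satisfies $f(\bar x)=\mu$ and $d(\bar x)=0$, so that
$\bar x\in D^{0}$.

{\em Case 2: $F$ is infinite.} Then $l(k)\to\infty$, and $\lambda_{k}\to0$ by
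(\ref{eq:basic}). Since $f(x^{k+1})\le f(x^{k})$ for $k\notin F$, we have
$$
\sup_{k\ge j}f(x^{k+1})=\sup_{k\ge j,\ k\in F}f(x^{k+1})\qquad\forall j\in F.
$$
Letting $j\to\infty$ shows that $\mu$ is also the upper limit of $f(x^{k+1})$
along $F$. By compactness, there is an infinite set $K\subseteq F$ along which
$f(x^{k+1})\to\mu$ and $x^{k}$ tends to some $\bar x\in D_{\gamma}$. Along $K$
we then have $d^{k}\to p:=d(\bar x)$ and $z^{k+1}\to\bar x$. By
(\ref{eq:basic}),
$$
\mu=\lim_{k\in K}f(x^{k+1})\le\lim_{k\in K}f(z^{k+1})=f(\bar x)
   =\lim_{k\in K}f(x^{k})\le\mu,
$$
so $f(\bar x)=\mu$. Let $L$ be a Lipschitz constant of $f$ near $\bar x$. For
large $k\in K$, the failure of (\ref{eq:test}) gives
$$
-\beta\|d^{k}\|^{2}
<\frac{f(x^{k}+\lambda_{k}d^{k})-f(x^{k})}{\lambda_{k}}
\le\frac{f(x^{k}+\lambda_{k}p)-f(x^{k})}{\lambda_{k}}+L\|d^{k}-p\|.
$$
Taking the upper limit along $K$ and using (\ref{eq:clarke}) and
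(\ref{eq:descent}), we obtain
\begin{equation} \label{eq:limit}
-\beta\|p\|^{2}\le f^{\uparrow}(\bar x;p)\le-\tau\|p\|^{2}.
\end{equation}
As $\beta<\tau$, this forces $p=0$, that is, $\bar x\in D^{0}$.

(ii) If $D^{*}=D^{0}$, then (i) gives $\mu=f(\bar x)=f^{*}$. Since
$f(x^{k})\ge f^{*}$ for all $k$, it follows that $f(x^{k})\to f^{*}$. Every
limit point therefore lies in $D$ and has the value $f^{*}$. \QED

If $D$ is bounded, the proof applies without change to the version with
$\gamma=+\infty$ mentioned in \cite{Kon18c}. It also applies if $x^{k+1}$ is
chosen at each iteration as an arbitrary point of $D_{\gamma}$ with
$f(x^{k+1})\le f(z^{k+1})$. In particular, a restart may go to any point of
$D_{\gamma}$.

Case 2 cannot be ruled out as it is in \cite{TH22}, even for smooth convex
functions. Take $D=\mathbb{R}$, $f(x)=|x|^{3/2}$, $d(x)=-f'(x)$ and $\tau=1$.
Since $f\ge0$, a success at $x^{k}\ne0$ requires
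$9\beta\lambda_{k}\le4|x^{k}|^{1/2}$. In Case 1 we would have $x^{k}\to0$ and
$\lambda_{k}\ge\lambda_{N}$, which contradicts this bound. So every infinite
run for this function has infinitely many failures.

\section{Application to Smooth Optimization Problems} \label{sc:4}

The gradient projection and gap function methods of
\cite[Sections 4 and 5]{Kon18c} are shown there to be instances of (SBM), so
Theorem \ref{thm:1} covers them. The conditional gradient method of
\cite{Kon18b} is not an instance, because its direction need not depend
continuously on the point. Nevertheless, the same proof works.

\medskip
{\bf (A1${}'$)} {\em $D$ is a nonempty compact convex set, and $f$ is
continuously differentiable on an open set containing $D$.}
\medskip

Under {\bf (A1${}'$)} we have $f^{\uparrow}(x;p)=\langle\nabla f(x),p\rangle$
for $x\in D$. The gap function
$$
h(x)=\max_{v\in D}\langle\nabla f(x),x-v\rangle
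$$
is continuous and nonnegative on $D$, and it vanishes exactly on $D^{0}$.
Method (CGMS) is obtained from (SBM) with $\gamma=+\infty$ by two changes. In
Step 1 we stop if $h(x^{k})=0$, and otherwise take $d^{k}=y^{k}-x^{k}$, where
$y^{k}$ is any maximizer in the definition of $h(x^{k})$. In (\ref{eq:test}) we
replace $\|d^{k}\|^{2}$ with $h(x^{k})$. We get the following form of
\cite[Theorem 1]{Kon18b}.

\begin{theorem} \label{thm:2}
Suppose that {\bf (A1${}'$)} holds and $\beta\in(0,1)$. Then every infinite
sequence generated by (CGMS) satisfies both assertions of Theorem \ref{thm:1}.
\end{theorem}

\noindent{\bf Proof.} Relations (\ref{eq:basic}) still hold, and we follow the
proof of Theorem \ref{thm:1} with $h(x^{k})$ in place of $\|d^{k}\|^{2}$.
Case 1 gives $h(x^{k})\to0$, hence $h(\bar x)=0$. In Case 2 the sequence
$\{d^{k}\}$ is bounded, so we can choose $K$ such that, in addition, $d^{k}$
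tends to some $p$ along $K$. Since
$\langle\nabla f(x^{k}),d^{k}\rangle=-h(x^{k})$, relation (\ref{eq:limit})
becomes
$$
-\beta h(\bar x)\le\langle\nabla f(\bar x),p\rangle=-h(\bar x),
$$
and again $h(\bar x)=0$. The proofs of $f(\bar x)=\mu$ and of (ii) are
unchanged. \QED

\section{Conclusions}

We proved Konnov's theorem under its original assumptions by locating one
stationary limit point at which the goal function equals the upper limit of its
values. The argument needs the three relations (\ref{eq:basic}), a single
subsequence of failed iterations, and the definition of the Clarke derivative.
It also shows that the choice of the restart point in $D_{\gamma}$ plays no
role in the theorem.

\end{document}
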